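# A SHARP WINDOW THRESHOLD FOR A NONMONOTONE MEMORY GRADIENT METHOD WITH SAFEGUARDED STEPS ON POLYAK–ŁOJASIEWICZ FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Zang and Liu combined a memory gradient direction with Toint's nonmonotone test and proved that the gradients tend to zero. Their argument allows windows of any length and any trial steps in a compact subinterval of $(0,\infty)$. We determine how long the window may be if the iterates are to converge, for Polyak–Łojasiewicz functions whose Hessian is bounded and Lipschitz around the level set. With Armijo constant $\gamma$ and a window of length about $\tau k$ at iteration $k$, convergence is guaranteed for all such trial steps if and only if $\tau\le\gamma(2-\gamma)$. Finite length is guaranteed if and only if $\tau\le\gamma$. The first threshold comes from the criterion $\sum\|g_k\|^{4/3}<\infty$, whose exponent is sharp. For the original constant trial step, with halving and $\gamma<1/2$, we give an analytic example in which an unlimited window causes divergence from an open set of starting points.

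*Key words and phrases.* unconstrained optimization, memory gradient method, nonmonotone technique, convergence of iterates, lower bound.

## 1. Introduction

This paper concerns the iterates of a line search method for the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is smooth and its minimizers need not be isolated. We write $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$.

In [13], Yu, Zang and Liu joined the spectral parameter of Barzilai and Borwein [3], a memory gradient direction taken from Narushima and Yabe [7], and a line search version of Toint's test [12]. Like the rule of Grippo, Lampariello and Lucidi [4], this test compares the trial value with the largest value in a window of $M$ iterates. Unlike that rule, it asks for a fraction $\gamma$ of all the decrease predicted since that iterate. As a result, the bound $\sum\|g_k\|^2<\infty$ proved in [13] does not involve $M$, and it remains true when the window grows with $k$. It is natural to ask how far this conclusion can be strengthened to convergence of $\{x_k\}$.

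For monotone methods, convergence of the iterates is classical under the Polyak–Łojasiewicz (PL) inequality [8] and for bounded sequences on analytic functions [1]. The geometry of nonisolated PL minimizers is described in [10]. For the rule of [4], convergence under the Kurdyka–Łojasiewicz property was established by Qian, Tao, Pan and Qi [9] and extended by Liu, Mordukhovich and Shen [6]. These are the closest results known to us. They use a fixed window and proceed by showing that the sequence has finite length.

Here we find the exact threshold among linear windows, and it lies beyond the range in which the length is always finite. Let $f$ be a PL function with a bounded Lipschitz Hessian around the level set, and let the trial steps be arbitrary within fixed positive safeguards. We prove the following.

- With windows $\lfloor\tau k\rfloor+1$, all runs converge if and only if $\tau\le\gamma(2-\gamma)$, and all runs have finite length if and only if $\tau\le\gamma$. Above the first threshold, a bounded run on an analytic function of three variables can accumulate at a whole segment.
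- The condition $\sum\|g_k\|^{4/3}<\infty$ implies convergence, and no larger exponent does. Without the memory term, the iterates converge for every window.
- With a fixed window $M$ and initial gap $\Delta_0$, the iterates stay within $O(\Delta_0^{1/2}+M^{1/3}\Delta_0^{2/3})$ of $x_0$. The second term is attained for $\Delta_0^{-1/2}\ll M\ll\Delta_0^{-2}$.

These lower bounds use specially chosen trial steps. We do not determine the threshold for a particular rule, such as the formula of [3] or a constant trial step. However, we show that the algorithm as printed in [13], with halving and $\gamma<1/2$, can diverge from an open set when $M=\infty$.

The examples build on a known effect: oscillation across a manifold of minimizers produces a drift toward smaller curvature, as in the work of Arora, Li and Panigrahi [2]. Oscillation with tangential drift also underlies the nonsmooth example of Ríos-Zertuche [11]. The new feature is that the direction used in [13] accumulates this drift as a momentum subject only to cubic friction. An oscillation of amplitude $\eta$ then travels about $\eta^{4/3}$ per step instead of $\eta^2$.

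Section 2 states the algorithm and proves the convergence results. Section 3 gives the lower bounds.

## 2. Algorithm model and convergence of the iterates

The direction in [13] is $d_k=\theta_k(-g_k+\beta_kd_{k-1})$. Here $\beta_k=0$ if $k=0$ or $g_k^Td_{k-1}\le0$, and otherwise

$$\beta_k=\frac{\|g_k\|^2}{g_k^Td_{k-1}+\|g_k\|\|d_{k-1}\|}.$$

Put $u_k=d_k/\|d_k\|$, $\nu_k=g_k/\|g_k\|$ and $\omega_k=\nu_k^Tu_{k-1}$, with $\omega_0=0$. Substitution gives

$$u_k=\begin{cases}-\nu_k,&\omega_k\le0,\\[1mm] \dfrac{u_{k-1}-(1+\omega_k)\nu_k}{\sqrt{2-\omega_k^2}},&\omega_k>0.\end{cases} \tag{2}$$

In both cases $-\nu_k^Tu_k\ge1/\sqrt2$.

The first trial displacement in [13] is $\delta(-g_k^Tu_k)u_k$, with $\delta$ constant. Thus $\theta_k$ cancels from the algorithm as printed. We let it scale the trial step, and we let the window vary.

**Algorithm 2.1.**

*Step 0.* Choose $x_0$, $\gamma\in(0,1)$, $0<\sigma_1<\sigma_2<1$, $0<\theta_{\min}\le\theta_{\max}$ and integers $M_k\ge1$. Set $k=0$.

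*Step 1.* If $g_k=0$, stop. Otherwise compute $u_k$ from (2), choose any $\theta_k\in[\theta_{\min},\theta_{\max}]$, and set $t_k=\theta_k$.

*Step 2.* Let $l(k)$ be the largest index maximizing $f_j$ over $\max\{k-M_k+1,0\}\le j\le k$.

*Step 3.* Put $s_k=t_k(-g_k^Tu_k)u_k$ and $\pi_k=-g_k^Ts_k$. If

$$f(x_k+s_k)\le f_p-\gamma\sum_{j=p}^k\pi_j \tag{3}$$

holds for $p=l(k)$ or for $p=k$, go to Step 4. Otherwise replace $t_k$ by a number in $[\sigma_1t_k,\sigma_2t_k]$ and repeat Step 3.

*Step 4.* Set $x_{k+1}=x_k+s_k$, increase $k$ by one, and return to Step 1.

The algorithm of [13], with zero stopping tolerance, is the case $\theta_k\equiv\delta$, $M_k\equiv M$. We write $M=\infty$ for $M_k=k+1$. Condition (3) with $p=k$ is the Armijo condition. We consider only infinite runs, and put $\mathcal L=\{x\mid f(x)\le f_0\}$.

**Assumption 2.1.**

A1: $f^*=\inf f$ is finite, and for some $\mu>0$ we have $\|g(x)\|^2\ge2\mu(f(x)-f^*)$ on $\mathcal L$.

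A2: $f\in C^2(\mathbb R^n)$, and for each $r>0$ its Hessian is bounded and Lipschitz on $\mathcal L_r=\{x\mid\operatorname{dist}(x,\mathcal L)\le r\}$.

For instance, A2 holds if $f\in C^3$ and $\mathcal L$ is bounded. Put $\Delta_k=f_k-f^*$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. In this section they are independent of the windows, and they can be taken uniform for starting points in a given level set.

The first lemma is essentially the argument of [12, 13].

**Lemma 1.** *Under Assumption 2.1, the line search terminates, $t_k\asymp1$, and*

$$\pi_k\asymp\|g_k\|^2\ge c\Delta_k,\qquad \|s_k\|+\|g_{k+1}\|\le C\|g_k\|,\qquad \gamma\sum_{k\ge0}\pi_k\le\Delta_0 .$$

*Proof.* By (3), all iterates lie in $\mathcal L$. The gradient is bounded on $\mathcal L$, since a step of unit length along $-g(x)$ gives $f^*\le f(x)-\|g(x)\|+C$. Hence all trial segments lie in some $\mathcal L_r$, on which the Hessian has norm at most $L$, say.

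Since $\|s_k\|^2=t_k\pi_k$, the Armijo condition holds when $t_k\le2(1-\gamma)/L$. So $t_k\ge\min\{\theta_{\min},2\sigma_1(1-\gamma)/L\}$. The first two estimates now follow from the angle bound, A1 and A2.

For each $q\ge1$, acceptance of step $q-1$ supplies a *reference index* $p$ with

$$\max\{0,q-M_{q-1}\}\le p<q,\qquad \Delta_q\le\Delta_p-\gamma\sum_{j=p}^{q-1}\pi_j. \tag{4}$$

Following the references back to $0$ and adding gives the last estimate. □

The next lemma describes the geometry along the run. Its first assertion is the usual error bound [5, 10].

**Lemma 2.** *Under Assumption 2.1, there are minimizers $\bar x_k$ with $\|x_k-\bar x_k\|\le\|g_k\|/\mu$. The nonzero eigenvalues of $H_k=\nabla^2f(\bar x_k)$ are at least $\mu$. If $P_k$ is the orthogonal projector onto $\ker H_k$ and $H_k^+$ is the pseudoinverse, then*

$$\|P_k\nu_k\|+\|P_{k+1}-P_k\|+\|H_{k+1}^+-H_k^+\|\le C\|g_k\|. \tag{5}$$

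*Proof.* Along the gradient flow from $x_k$, A1 gives $-\frac d{dt}\sqrt{f-f^*}\ge\sqrt{\mu/2}\,\|\dot x\|$ and exponential decay of $f-f^*$. So the flow has length at most $\sqrt{2\Delta_k/\mu}\le\|g_k\|/\mu$ and tends to a minimizer $\bar x_k$. Expanding A1 at $\bar x_k$ along an eigenvector with eigenvalue $\lambda\ge0$ gives $\lambda^2\ge\mu\lambda$.

We have $g_k=H_k(x_k-\bar x_k)+O(\|g_k\|^2)$, which bounds $P_k\nu_k$. Lemma 1 gives $\|\bar x_{k+1}-\bar x_k\|\le C\|g_k\|$, and hence $\|H_{k+1}-H_k\|\le C\|g_k\|$.

Both $P_k$ and $H_k^+$ have the form $h(H_k)$ for a fixed Lipschitz function $h$ on $\{0\}\cup[\mu,\infty)$. For symmetric matrices, expansion in the two eigenbases gives $\|h(X)-h(Y)\|_F\le\operatorname{Lip}(h)\|X-Y\|_F$. This proves (5). □

We now use the precise form of (2).

**Lemma 3.** *Let Assumption 2.1 hold and let $S=\sum_k\|g_k\|^{4/3}$ be finite. Then $\{x_k\}$ converges to a minimizer, and $\|x_k-x_0\|\le C(\Delta_0^{1/2}+S)$ for all $k$.*

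*Proof.* Put $w_k=\|P_ku_k\|$ and $F(w)=w/\sqrt{1+w^2}$. We claim that

$$w_{k+1}\le F(w_k)+C\|g_k\|. \tag{6}$$

If $\omega_{k+1}\le0$, this follows from (5) and Lemma 1. Otherwise let $v=u_k-\omega_{k+1}\nu_{k+1}$. Then

$$u_{k+1}=\frac{v-\nu_{k+1}}{\sqrt{1+\|v\|^2}},\qquad \|P_{k+1}v\|\le w_k+C\|g_k\|.$$

Hence $w_{k+1}\le F(\|P_{k+1}v\|)+C\|g_k\|$. Since $F$ is increasing and $1$-Lipschitz, (6) follows.

On $[0,1]$ we have $F(w)^2\le w^2-w^4/2$. Squaring (6), and using Young's inequality and the boundedness of $g_k$, we get

$$w_{k+1}^2\le w_k^2-\tfrac14w_k^4+C\|g_k\|^{4/3}.$$

As $w_0\le C\|g_0\|$, it follows that $\sum w_k^4\le CS$.

Consider $\Phi_k=x_k-H_k^+g_k$, a first order substitute for the gradient flow limit used in [2]. From $g_{k+1}-g_k=H_ks_k+O(\|g_k\|^2)$ and (5) we obtain $\Phi_{k+1}-\Phi_k=P_ks_k+O(\|g_k\|^2)$. Therefore

$$\|\Phi_{k+1}-\Phi_k\|\le C\big(w_k\|g_k\|+\|g_k\|^2\big). \tag{7}$$

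By Hölder's inequality, the right side has sum at most $CS$. Finally, $\|x_k-\Phi_k\|\le\|g_k\|/\mu$, which tends to zero and is at most $C\Delta_0^{1/2}$ by Lemma 1. □

**Lemma 4.** *Let Assumption 2.1 hold, and let $M_k\le\tau k+M$ with $0<\tau<1$ and $M$ constant. Then $\sum_{j\ge k}\|g_j\|^2=O(k^{-\alpha})$ for some*

$$\alpha>\frac{\log(1-\gamma)}{\log(1-\tau)}.$$

*Proof.* For large $k$ we have $\|(I-P_k)u_k\|\ge|\nu_k^Tu_k|-\|P_k\nu_k\|\ge1/2$, and so $s_k^TH_ks_k\ge c\pi_k$. Moreover,

$$\Delta_k-\Delta_{k+1}=\pi_k-\tfrac12s_k^TH_ks_k+O(\|g_k\|^3).$$

Thus there is $\kappa>0$ such that $\pi_k\ge(1+2\kappa)(\Delta_k-\Delta_{k+1})$ for all large $k$. We may assume that $\rho=1-\gamma(1+\kappa)$ is positive.

Let $q$ be large and let $p$ be its reference. Then $p\ge(1-\tau)q-M$. By (4) and Lemma 1, some $j\in[p,q)$ has $\Delta_j\le C\Delta_p/(q-p)$. If $q-p$ exceeds a suitable constant $m_0$, then

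$$\sum_{i=p}^{q-1}\pi_i\ge(1+2\kappa)(\Delta_p-\Delta_j)\ge(1+\kappa)\Delta_p,$$

and so $\Delta_q\le\rho\Delta_p$. For every pair in (4) we also have

$$\Delta_q\le\Delta_p-\gamma\pi_p\le(1-c)\Delta_p. \tag{8}$$

Choose $\alpha$ with $\rho<(1-\tau)^\alpha<1-\gamma$. Then $q^\alpha\Delta_q\le p^\alpha\Delta_p$ for all large $q$; when $q-p\le m_0$, this follows from (8). By induction, $\Delta_q=O(q^{-\alpha})$.

Given $q>k$, follow the references from $q$ to the first index $p\le k$. Then $p\ge(1-\tau)k-M$, and $\gamma\sum_{j=k}^{q-1}\pi_j\le\Delta_p=O(k^{-\alpha})$. Let $q\to\infty$. □

**Theorem 1.** *Let Assumption 2.1 hold, let $\{x_k\}$ be an infinite run of Algorithm 2.1, and let $M\ge1$ be an integer.*

(a) *If $M_k\le\gamma(2-\gamma)k+M$, then $\sum\|g_k\|^{4/3}<\infty$ and $\{x_k\}$ converges to a minimizer.*

(b) *If $M_k\le\gamma k+M$, then $\sum\|s_k\|<\infty$.*

(c) *If $M_k\le M$, then $\|x_k-x_0\|\le C(\Delta_0^{1/2}+M^{1/3}\Delta_0^{2/3})$ for all $k$.*

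(d) *If (2) is replaced by $u_k=-\nu_k$, then $\{x_k\}$ converges for every choice of the windows.*

*Proof.* For $1\le r<2$, Lemma 4 and Hölder's inequality give

$$\sum_{k\le j<2k}\|g_j\|^r=O\big(k^{1-r(1+\alpha)/2}\big).$$

Hence $\sum\|g_j\|^r<\infty$ when $r(1+\alpha)>2$. For $\tau=\gamma(2-\gamma)$ we have $\alpha>1/2$, so $r=4/3$ is allowed and Lemma 3 gives (a). For $\tau=\gamma$ we have $\alpha>1$, so $r=1$ gives (b).

In case (c), (8) yields $\Delta_q\le(1-c)^{q/M}\Delta_0$. Following references as in Lemma 4, we get $\sum_{j\ge k}\|g_j\|^2\le C(1-c)^{k/M}\Delta_0$. Hölder's inequality on blocks of length $M$ gives $S\le CM^{1/3}\Delta_0^{2/3}$, and Lemma 3 applies.

In case (d), Lemmas 1 and 2 and estimate (7) remain valid, and $w_k\le C\|g_k\|$. So the right side of (7) is summable. □

## 3. Lower bounds and examples

We first study sequences generated by (2) with prescribed $t_k$. The test (3) is checked afterwards, in the proofs of the theorems. We say that the run is *at rest* if $\omega_k\le0$. Its next step is then the gradient step $s_k=-t_kg_k$.

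In two variables, an oscillating run obeys an exact recursion. Put

$$A(s)=\arctan(\sin s)=s-\tfrac12s^3+O(s^5).$$

**Lemma 5.** *Let $f(z,y)=\frac12a(z)y^2$, with $a>0>a'$ at the iterates, and start at rest with $y_0\ne0$. Put $\eta_k=|y_k|$, $\chi_0=0$, and*

$$\psi_k=\arctan\frac{-a'(z_k)\eta_k}{2a(z_k)},\qquad \chi_k=A(\phi_{k-1}+\psi_k)\ \ (k\ge1),\qquad \phi_k=\psi_k+\chi_k. \tag{9}$$

*As long as $\phi_{k-1}+\psi_k<\pi/2$ and the first formula below gives a positive $\eta_{k+1}$, the sign of $y_k$ alternates and*

$$\eta_k+\eta_{k+1}=t_ka(z_k)\eta_k\frac{\cos\chi_k\cos\phi_k}{\cos\psi_k},\qquad z_{k+1}-z_k=(\eta_k+\eta_{k+1})\tan\phi_k. \tag{10}$$

*Proof.* We show by induction that $u_k=(\sin\phi_k,-\operatorname{sgn}(y_k)\cos\phi_k)$. This is clear for $k=0$.

By symmetry let $y_k>0$. Then $\nu_k=(-\sin\psi_k,\cos\psi_k)$ and $u_{k-1}=(\sin\phi_{k-1},\cos\phi_{k-1})$, so $\omega_k=\cos(\phi_{k-1}+\psi_k)>0$. By (2), $u_k$ is a positive multiple of

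$$-\nu_k+\sin(\phi_{k-1}+\psi_k)\,(\cos\psi_k,\sin\psi_k).$$

So it is $-\nu_k$ turned through the angle $\chi_k$ toward increasing $z$, as claimed. The step has length $t_ka(z_k)\eta_k\cos\chi_k/\cos\psi_k$, which gives (10). □

Our main example is

$$f(z,y_1,y_2)=\tfrac12a_1(z)y_1^2+\tfrac12a_2(z)y_2^2,\qquad a_1=1-\frac{\sin z}{100},\quad a_2=6+\frac{\sin z}{100}. \tag{11}$$

It satisfies Assumption 2.1, with $f^*=0$. On $[-1,1]$ we have $a_1'<0<a_2'$. So oscillation of $y_1$ increases $z$, and oscillation of $y_2$ decreases it.

We work in $U=\{|z|\le1,\ \|y\|\le\varepsilon_0\}$, where $\varepsilon_0$ is so small that $\|\nabla^2f\|\le7$. In $U$ we have $\|g\|\asymp\|y\|$ and $\partial_zf=O(\|y\|^2)$. Any step in $U$ with $t_k\le1/7$ satisfies

$$g_{k+1}^Tu_k\le(1-7t_k)g_k^Tu_k\le0,\qquad f_k-f_{k+1}\ge(1-\tfrac72t_k)\pi_k. \tag{12}$$

In particular, it brings the run to rest.

The next lemma lets us control the two amplitudes separately while hardly moving $z$.

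**Lemma 6.** *There is an absolute constant $B\ge1$ with the following property. Let a run on (11) be at rest at time $p$. For $j=1,2$ and $p\le k\le q$, let $r_{j,k}>0$ be targets with $r_{j,p}=|y_{j,p}|$ and $|\log(r_{j,k+1}/r_{j,k})|\le1/40$. Then there are $t_k\asymp1$ such that, as long as the iterates stay in $U$,*

$$B^{-1}\le|y_{j,k}|/r_{j,k}\le B,\qquad |z_{k+1}-z_k|\le C\pi_k,$$

*and the run is at rest at time $q$.*

*Proof.* Let $D(t)$ consist of a gradient step from rest with parameter $t$, followed by a step with a small parameter $\vartheta\le1/7$. By (12), it ends at rest. We use $t\in\{0.16,\ 0.5,\ 3\}$.

The first step multiplies $y_j$ by $1-ta_j(z)$, whose modulus lies in $[1/50,20]$. So the normalized gradients before and after it have $y_j$-components $O(|y_j|/\|y\|)$ and $z$-components $O(\|y\|)$. By (2), the same is true of the second direction. The second step therefore multiplies $y_j$ by $1+O(\vartheta)$, and each step changes $z$ by $O(\|y\|^2)$.

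Fix $\vartheta$ so small that the following factors are correct to within $8\%$.

| Move | Factor on $\lvert y_1\rvert$ | Factor on $\lvert y_2\rvert$ |
|---|---|---|
| $D(0.16)$ | $0.84$ | $0.04$ |
| $D(0.5)$ | $0.5$ | $2$ |
| $D(3)$ | $2$ | $17$ |
| $D(3)$, then $D(0.16)$ | $1.68$ | $0.68$ |

Each move changes each $\log|y_j|$ by an amount between $0.1$ and $4$ in modulus, and all four sign patterns occur. A move takes at most four steps, during which $\log r_j$ changes by at most $0.1$.

Always choose the move that decreases $|y_j|$ if $|y_j|\ge r_j$ and increases it otherwise, for both $j$. Then $|\log(|y_j|/r_j)|\le4.1$ after every move, and this quantity stays bounded during moves. When fewer than four steps remain, finish with gradient steps of parameter $\vartheta$. □

**Lemma 7.** *There are absolute constants $C_0,K,K'$ with the following property. Let $\{j,j'\}=\{1,2\}$, let $\eta>0$, and let $m$ be an integer with*

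$$C_0\eta^{-2/3}\le m\le\eta^{-4/3}/C_0.$$

*Let a run on (11) be at rest with $|z|\le4/5$ and $B^{-1}\le|y_j|/\eta\le B$.*

(a) *If $y_{j'}=0$, there are $m$ steps that move $z$ by an amount $\asymp m\eta^{4/3}$, to the right if $j=1$ and to the left if $j=2$.*

(b) *If $B^{-1}\le|y_{j'}|/(\eta e^{-Km})\le B$, there are $m+1$ steps that do the same and end at rest, with $\eta e^{-K'm}\le|y_{j'}|\le\eta$.*

*In both cases $t_k\asymp1$ and $\|y\|\asymp|y_j|\asymp\eta$ throughout, and $z$ stays within $Cm\eta^{4/3}$ of its initial value.*

*Proof.* Number the steps from $0$. Taking $C_0$ large forces $\eta$ to be small and $m$ to be large.

(a) The plane $y_{j'}=0$ is invariant. Apply Lemma 5 in it, reflecting $z$ if $j=2$, and choose $t_k$ in (10) so that $\eta_{k+1}=\eta_k$. While $|z_k|\le1$ and the angles are small, we have $t_k\asymp1$, $\psi_k\asymp\eta$, and

$$2\psi_k-(\phi_{k-1}+\psi_k)^3\le\phi_k-\phi_{k-1}\le2\psi_k-\tfrac14\phi_{k-1}^3 .$$

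The upper bound gives $0<\phi_k\le C\eta^{1/3}$ by induction. Hence $|\phi_k-\phi_{k-1}|\le C\eta$. Also $z$ moves by at most $Cm\eta^{4/3}\le1/10$, so the conditions just used persist.

The lower bound shows that $\phi_k$ gains at least $c\eta$ per step while it is below a small fixed multiple of $\eta^{1/3}$. Thus $\phi_k\asymp\eta^{1/3}$ for $k\ge C\eta^{-2/3}$, and in particular for $k\ge m/2$. Summing the second formula in (10) proves (a).

(b) Use the parameters $t_0,\dots,t_{m-1}$ of the planar run obtained by setting $y_{j'}=0$. Along that run $\|g_k\|\asymp\eta$, and $\omega_k$ is close to $1$ for $k\ge1$. In the variables $(z,y/\eta,u)$, each step is therefore a Lipschitz map on a neighborhood of fixed radius of the planar state, with an absolute Lipschitz constant.

For large $K$, the two runs thus stay within $e^{-m}$ of each other in these variables. This error is negligible, since $m\eta^{4/3}\ge C_0^2/m$.

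It remains to keep $y_{j'}$ away from zero. Let $Y_k=y_{j',k}/\eta$, and let $V_k$ be the $y_{j'}$-component of $u_k$. By (2),

$$Y_{k+1}=Y_k+b_kV_k,\qquad V_{k+1}=b_k'V_k-b_k''Y_{k+1},$$

where $b_k,b_k',b_k''\asymp1$. These two triangular maps have bounded inverses, so $|Y_m|+|V_m|\ge C^{-m}|Y_0|$.

The choices $t_m=1/20$ and $t_m=1/10$ give $Y_{m+1}=Y_m+bV_m$ and $Y_{m+1}=Y_m+2bV_m$, with $b\asymp1$. For at least one of them, $|Y_{m+1}|\ge c(|Y_m|+|V_m|)$. This last step ends at rest by (12), keeps $|y_j|\asymp\eta$, and changes $z$ only by $O(\eta)$, which is negligible. □

We can now show that parts (a) and (b) of Theorem 1, and the exponent in Lemma 3, cannot be improved.

**Theorem 2.** *Let $f$ be given by (11), let $\gamma\in(0,1)$, and let $M_k=\lfloor\tau k\rfloor+1$ with $\tau\le1$. In each of the following cases there are safeguards $0<\theta_{\min}<\theta_{\max}$, a starting point and a run of Algorithm 2.1 with the stated properties, in which every first trial is accepted.*

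(a) *If $\tau>\gamma(2-\gamma)$, the run is bounded, $\sum\|g_k\|^r<\infty$ for every $r>4/3$, and the set of accumulation points is $[-\frac12,\frac12]\times\{(0,0)\}$.*

(b) *If $\tau>\gamma$, the run has infinite length.*

*Proof.* By following references, any run that passes (3) for some windows also passes it for $M=\infty$. So we may assume $\tau<1$.

We prove (a). Fix a small $\zeta>0$ and then a large integer $k_1$. Constants may depend on $\gamma$ and $\tau$, but not on $\zeta$ or $k_1$. The symbol $o(1)$ refers to $k_1\to\infty$ with $\zeta$ fixed, uniformly in $i$. Define

$$k_{i+1}=\Big\lfloor\frac{k_i}{1-\tau}\Big\rfloor,\qquad N_i=k_{i+1}-k_i\asymp k_i,\qquad E_i=k_i^{-1/2},\qquad h_i=(k_i\log k_i)^{-3/4}.$$

At each time $k_i$ the run will have a *peak*, meaning that

$$f_{k_i}=E_i,\qquad |y_1|\asymp|y_2|\asymp\sqrt{E_i},\qquad |z|\le\tfrac34,$$

and that the preceding step was a gradient step from a point with $\|y\|=O(\sqrt{E_i})$.

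To reach the first peak, start from $(0,h,h)$ and take $k_1$ steps with $t_k=1/k_1$. By (12), these are gradient steps satisfying the Armijo condition. By continuity, some $h\asymp\sqrt{E_1}$ gives $f_{k_1}=E_1$.

*From one peak to the next.* Select an active coordinate $j$, let $j'$ be the other one, and put $m=\lfloor\epsilon N_i\rfloor$ for a small absolute constant $\epsilon$. There are five stages.

1. Take steps with $t_k=\zeta$ until $\|y\|\le h_i$. The first changes $y$ by $O(\zeta\sqrt{E_i})$, and the others are gradient steps. This stage has $\asymp\zeta^{-1}\log k_i$ steps and ends at rest with $|y_1|,|y_2|\ge k_i^{-C}$.

2. For $\lfloor N_i/4\rfloor$ steps, use Lemma 6 with geometric targets ending at $r_j=h_i$ and $r_{j'}=h_ie^{-Km}$.

3. Apply Lemma 7(b) with $\eta=h_i$. Its condition on $m$ holds because $mh_i^{2/3}\to\infty$ and $mh_i^{4/3}\asymp1/\log k_i$.

4. Use Lemma 6 until time $k_{i+1}-1$. Both targets move geometrically to $h_i$ in $\lfloor N_i/4\rfloor$ steps and then stay there. In the last $O(\log k_i)$ steps they rise to $\zeta\sqrt{E_i}$, with a common ratio in $[e^{1/80},e^{1/40}]$.

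5. Take one gradient step such that $f_{k_{i+1}}=E_{i+1}$. For $3\le t\le C/\zeta$, a gradient step makes both amplitudes $\asymp t\zeta\sqrt{E_i}$. So a suitable $t\asymp1/\zeta$ exists by continuity.

In stage 2 and the first part of stage 4, the logarithms of the targets change in total by at most $\max\{K,K'\}m+O(\log k_i)$. For small $\epsilon$ and large $k_1$, the slope condition of Lemma 6 therefore holds, and the stages fit into $N_i$ steps.

All $t_k$ lie in one compact subinterval of $(0,\infty)$. We take it as $[\theta_{\min},\theta_{\max}]$ and set $\theta_k=t_k$.

*Predicted decrease.* By (12), the sum of the $\pi_k$ in stage 1 is at most $E_i/(1-7\zeta/2)$. The later steps before the final rise contribute $O(N_ih_i^2)=o(E_i)$. The rise contributes $O(\zeta^2E_i)$, and stage 5 contributes $O(\zeta E_i)$. Hence

$$\sum_{k=k_i}^{k_{i+1}-1}\pi_k\le(1+C\zeta+o(1))E_i. \tag{13}$$

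*Acceptance.* Steps in stage 1 satisfy the Armijo condition. After that stage, all values before the next peak are $O(\zeta^2E_i)$, and so every remaining step has $f_{k+1}\le E_{i+1}$. The hypothesis on $\tau$ says exactly that

$$\lim_{i\to\infty}E_{i+1}/E_i=\sqrt{1-\tau}<1-\gamma.$$

By (13), for small $\zeta$ and large $k_1$, each remaining step satisfies (3) with $p=k_i$.

We must still identify $l(k)$ for these steps. The window consists of the indices in $[(1-\tau)k,k]$, so it contains $k_i$. The values after $k_i$ in it are smaller than $E_i$.

Let $i\ge2$. Each step in stage 1 multiplies $f$ by at most $1-c\zeta$. So only the first $O(1/\zeta)$ indices of $[k_{i-1},k_i)$ have values at least $E_i$. On the other hand, once stage 1 is over,

$$(1-\tau)k\ge k_{i-1}-1+c\zeta^{-1}\log k_i.$$

Those indices have therefore left the window, and $l(k)=k_i$.

For $i=1$ we have $l(k)\le k_1$. Adding the Armijo inequalities from $l(k)$ to $k_1$ gives (3) with $p=l(k)$. Thus every first trial is accepted.

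*Motion of $z$.* Stages 1, 2, 4 and 5 move $z$ by $O(E_i)$ in total. Indeed, the first step of stage 1 moves it by $O(\zeta E_i)$, and each of their other steps moves it by $O(\pi_k)$. Stage 3 moves it by an amount $\asymp1/\log k_i$ in the selected direction.

Use $j=1$ until a peak has $z>1/2$, then $j=2$ until a peak has $z<-1/2$, and repeat. The numbers $1/\log k_i$ are uniformly small, tend to zero, and have an infinite sum. So all peaks have $|z|\le3/4$, the run stays in $U$, and there are infinitely many switches. As $y\to0$ and $s_k\to0$, the accumulation points form the stated segment.

Finally, let $4/3<r\le2$. By (13) and Hölder's inequality, the sum of $\|g_k\|^r$ over $[k_i,k_{i+1})$ is at most a fixed multiple of $k_i^{1-3r/4}$. This is summable in $i$, and larger $r$ follow because $g_k\to0$. This proves (a).

For (b), take $E_i=k_i^{-1}$ and $h_i=(k_i\log k_i)^{-1}$, and omit stages 2 and 3. Again $N_ih_i^2=o(E_i)$, and now $E_{i+1}/E_i\to1-\tau<1-\gamma$. The acceptance argument is unchanged, and $z$ moves by only $O(\sum E_i)=o(1)$. Stage 4 has length at least $cN_ih_i\asymp1/\log k_i$, so the total length is infinite. □

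**Remark.** The construction uses only that $a_1,a_2$ are smooth, that they are within $1/100$ of $1$ and $6$ on $[-1,1]$, and that $a_1'<0<a_2'$ there. So Theorem 2 also holds for the quartic polynomial given by $a_1=1+(z-2)^2/1000$ and $a_2=6+(z+2)^2/1000$. This polynomial satisfies A1, but the bounds in A2 hold for it only on bounded sets.

Next we show that the dependence on a fixed window in Theorem 1(c) is sharp.

**Theorem 3.** *Let $f$ be given by (11) and let $\gamma\in(0,1)$. There are safeguards and constants $c,C>0$, depending only on $\gamma$, with the following property. Whenever $C\Delta^{-1/2}\le M\le c\Delta^{-2}$, some run with $M_k\equiv M$ and $\Delta_0=\Delta$ satisfies*

$$\big\|\lim_kx_k-x_0\big\|\ge cM^{1/3}\Delta^{2/3}.$$

*Proof.* Fix a small $\zeta>0$ and put $\eta=\sqrt{\zeta\Delta/M}$. For suitable $c$ and $C$, the hypothesis makes $\Delta$ small and $M$ large, and $m=\lfloor M/2\rfloor$ satisfies the condition of Lemma 7.

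Start from $(0,\sqrt{2\Delta},0)$ and take steps with $t_k=\zeta$ until $|y_1|\le\eta$. These are Armijo steps, and their number is $O(\zeta^{-1}\log(M/\zeta))\le M/2$.

Now apply Lemma 7(a). During its steps $l(k)=0$, the values are $O(\zeta\Delta)$, and the total predicted decrease is at most $(1+O(\zeta))\Delta$. So (3) holds if $\zeta$ is small. The coordinate $z$ moves by $\asymp M\eta^{4/3}=\zeta^{2/3}M^{1/3}\Delta^{2/3}$.

Finish with $t_k=\zeta$ for all later $k$. These Armijo steps have total length $O(\eta)$, which is negligible. □

The last example needs no choice of trial steps. It concerns the algorithm as printed in [13], and it covers the values $\delta=1$ and $\gamma=10^{-3}$ used there.

**Theorem 4.** *Let $\theta_k\equiv1$ and $\gamma\in(0,1/2)$, and let rejected steps be halved. Consider*

$$f(z,y)=\tfrac12\big(2+b(z)\big)y^2,\qquad b(z)=\exp(-e^z),$$

*which satisfies Assumption 2.1. There is a number $Z$ such that the following holds for all $z_0>Z$ and $1<y_0<2$. If $M=\infty$, then $z_k\to\infty$. For each finite $M$ the iterates converge, but their limit tends to infinity as $M\to\infty$.*

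*Proof.* Let $M=\infty$, so that $l(k)=0$ for all $k$. We use the notation of Lemma 5 and put $b_k=b(z_k)$. Choose a small $\epsilon>0$ and then a large $Z$. Here $o(1)$ denotes a quantity that these choices make as small as desired, uniformly in $k$.

The first trial has $y=-(1+b_0)y_0$. Its value is at least $(1+b_0)^2y_0^2>f_0$, so it is rejected. The halved step gives

$$y_1=-\tfrac12b_0y_0,\qquad z_1=z_0+o(1),\qquad f_0-\gamma\pi_0=(1-2\gamma+o(1))y_0^2, \tag{14}$$

and is accepted.

Continue with $t_k=1$ for $k\ge1$, ignoring (3) for the moment. We claim that Lemma 5 applies at all times and that

$$0<\phi_{k-1}\le\epsilon,\qquad R_k:=e^{z_k}\eta_k/\phi_{k-1}\le4. \tag{15}$$

For $k=1$ this holds because $\phi_0=(\frac14+o(1))e^{z_0}b_0y_0$, which gives $R_1=2+o(1)$.

Assume (15), and write $\phi=\phi_{k-1}$. Then $\tan\psi_k=b_kR_k\phi/(4+2b_k)$. Expanding (9) and (10), we find that $\eta_{k+1}>0$ and

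$$\begin{aligned}\log(\phi_k/\phi)&=\tfrac12b_kR_k-\tfrac12\phi^2+o(1)(b_k+\phi^2),\\ \log(\eta_{k+1}/\eta_k)&=b_k-2\phi^2+o(1)(b_k+\phi^2),\\ z_{k+1}-z_k&=(2+o(1))\eta_k\phi=o(1)\phi^2 .\end{aligned} \tag{16}$$

Consequently

$$\log(R_{k+1}/R_k)=b_k(1-\tfrac12R_k)-\tfrac32\phi^2+o(1)(b_k+\phi^2).$$

So $R_k$ decreases when it lies in $[3,4]$. Similarly, $\phi$ decreases when it lies in $[\epsilon/2,\epsilon]$, since $b_k\le b(Z)$ is small compared with $\epsilon^2$. Each changes by a factor $1+o(1)$ in one step. This proves (15).

By (15) and (16), $\eta_k^2\le3e^{-z_k}(z_{k+1}-z_k)$, and the increments of $z_k$ lie in $(0,1)$. Comparison with an integral gives

$$\sum_{k\ge1}\eta_k^2\le Ce^{-z_0}.$$

Since $f_k+\pi_k\le C\eta_k^2$, (14) shows that (3) holds with $p=0$ at every later step. The sequence is therefore the actual run.

Suppose that the increasing sequence $z_k$ is bounded. Then $b_k$ is bounded away from zero. Since $\eta_k\to0$, also $\psi_k\to0$. By (9), $\phi_k\le A(\phi_{k-1})+2\psi_k$. As $A$ is increasing and $A(s)<s$ on $(0,\epsilon]$, taking upper limits gives $\phi_k\to0$. The second line of (16) then makes the positive sequence $\eta_k$ eventually increasing, a contradiction. Hence $z_k\to\infty$.

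For finite $M$ the iterates converge by Theorem 1(a), and the first $M$ steps agree with those above. By (2), every $u_k$ is a nonnegative combination of negative gradients, so $z_k$ never decreases. The $z$-coordinate of the limit is thus at least the value $z_M$ of the run with unlimited window, and this tends to infinity. □
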